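# On differentially private approximation at all ranks at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating one eigendecomposition gives a best rank-$k$ approximation of a matrix for every $k$. We ask whether this remains true under $\epsilon$-differential privacy, in the model of Kapralov and Talwar where neighboring $d\times d$ matrices differ by at most 1 in spectral norm. In this model rank $k$ alone forces additive error $\Omega(dk/\epsilon)$, and the usual division of the privacy budget among eigenvectors loses a further factor of $\log d$.

We show that this loss can be avoided. Given a positive semidefinite matrix, our algorithm releases one matrix whose rank-$k$ truncation has additive spectral error $O(dk/\epsilon)$ for all $k$ simultaneously. A second algorithm releases one basis that captures variance at the optimal rate for every $k\le d/2$. In contrast, the logarithm is necessary for eigenvector residuals: a nondecreasing sequence of residual bounds $e_k$ is attainable if and only if $\sum_k d/e_k=O(\epsilon)$.

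## 1 Introduction

The rank of a low rank approximation is often chosen after the decomposition has been computed, and different users of the same data may choose differently. Without privacy this causes no difficulty. If $A$ is a positive semidefinite (psd) matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, then its first $k$ eigenpairs give spectral error $\lambda_{k+1}$. By the Eckart–Young–Mirsky theorem this is optimal for every $k$.

Kapralov and Talwar [9] studied the problem under $\epsilon$-differential privacy with respect to changes of unit spectral norm. They obtain error $\lambda_{k+1}+\delta\lambda_1$ when $\lambda_1\ge Cdk^3/(\epsilon\delta^6)$, and prove that an additive term of order $k(d-k)/\epsilon$ is necessary. Their algorithm finds one vector at a time, but it needs $k$ in advance, since each vector receives budget $\epsilon/k$. Asking for more vectors makes the first ones worse.

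Is there a private Eckart–Young theorem? That is, can we release a single matrix $B$ whose rank-$k$ truncations $B_k$ satisfy

$$\|A-B_k\|\le\lambda_{k+1}+O(dk/\epsilon)\qquad\text{for all }k?\tag{1.1}$$

There is a reason to expect that we cannot. A vector computed with budget $\epsilon_k$ has worst-case error of order $d/\epsilon_k$. So (1.1) seems to require $\epsilon_k\approx\epsilon/k$, and these budgets add up to $\epsilon\log d$. We show that this reasoning gives the right answer for eigenvector residuals, and the wrong answer for both measures of utility considered in [9].

**Our results.** Throughout, $c$ and $C$ are positive absolute constants and $\lambda_{d+1}=0$.

**Rank-1 approximation.** The first measure in [9] is the Rayleigh quotient $v^TAv$. We give a rank-1 mechanism that needs a smaller budget on favorable spectra, and iterate it.

**Theorem 1.1.** *There is an $\epsilon$-differentially private algorithm that, given a symmetric matrix $A$, outputs an orthonormal basis $v_1,\dots,v_d$ with*
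$$\mathbf E[v_k^TAv_k]\ge\lambda_k-Cdk/\epsilon\qquad\text{for all }k.$$
*In particular, $\mathbf E\sum_{i\le k}(\lambda_i-v_i^TAv_i)\le Cdk^2/\epsilon$ for all $k$.*

**Rank-$k$ approximation.** Our main result is that (1.1) can be achieved.

**Theorem 1.2.** *There is an $\epsilon$-differentially private algorithm that, given a psd matrix $A$, outputs a psd matrix $B$ such that with probability at least $1-e^{-\sqrt d}$,*
$$\|A-B_k\|\le\lambda_{k+1}+Cdk/\epsilon\qquad\text{for all }k=1,\dots,d.$$
*The algorithm uses $O(1+\log d)$ eigendecompositions and matrix products.*

**Lower bounds.** Neither rate can be improved by an algorithm that is told $k$.

**Theorem 1.3.** *Let $d\ge2$, $\epsilon\le1$ and $1\le k\le d$, and consider any $\epsilon$-differentially private algorithm on psd matrices.*

1. *If on every input it outputs, with probability at least $1/2$, a matrix $B$ with $\|A-B\|\le\lambda_{k+1}+e$, then $e\ge cdk/\epsilon$.*
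2. *If $k\le d/2$ and it outputs orthonormal $v_1,\dots,v_k$, then $\mathbf E\sum_{i\le k}(\lambda_i-v_i^TAv_i)\ge cdk^2/\epsilon$ on some input.*

Call a sequence $0<e_1\le\dots\le e_d$ an *attainable residual profile* if some $\epsilon$-differentially private algorithm outputs an orthonormal basis such that, for every psd $A$, with probability at least $1/2$,
$$\|Av_k-\lambda_kv_k\|\le e_k\qquad\text{for all }k.$$
These profiles are described by an inequality of Kraft type.

**Theorem 1.4.** *Let $d\ge 2$ and $\epsilon\le1$. If $\sum_kd/e_k\le c\epsilon$, the profile is attainable. If it is attainable, then $\sum_kd/e_k\le C\epsilon$.*

Thus residuals $O(dk/\epsilon)$ are possible for the first $k$ vectors when $k$ is known, but the profile $e_k=Ldk/\epsilon$ needs $L=\Omega(\log d)$. In particular, Theorem 1.2 cannot be proved by making each $B_k$ the exact truncation of a matrix within $O(dk/\epsilon)$ of $A$.

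**Related work.** The exponential mechanism for principal components was analyzed in [2, 9], and for higher rank in [10, 11]. The latter two papers use rank-1 changes of the input and lose $\tilde O(dk/\epsilon)$ in captured variance for a given $k$. Under spectral norm changes their score has sensitivity $k$, so the bound becomes $\tilde O(dk^2/\epsilon)$, again for a given $k$.

**Comparison to [1].** Amin et al. release a full basis by repeated use of the exponential mechanism, with budgets chosen from noisy eigenvalues. We borrow this idea. Their guarantee for the $k$-th vector is $\tilde O(d/\epsilon_k)$ with $\sum_k\epsilon_k\le\epsilon$, so it is subject to the harmonic sum above.

**Comparison to [4, 14].** For rank-1 changes, the entire matrix can be released with spectral error $O(d/\epsilon)$, and the question (1.1) does not arise. For spectral norm changes, releasing the entire matrix costs $\Omega(d^2/\epsilon)$. The ranks compete because the unavoidable error grows with $k$.

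**Techniques.** Both algorithms rely on the fact that the ranks cannot all be hard on the same matrix. For Theorem 1.1, we bound the budget needed for one vector by a sum over eigenvalue gaps. Interlacing shows that each eigenvalue contributes only $O(\epsilon/d)$ over the whole run.

For Theorem 1.2, we need to serve only those ranks at which the spectrum has dropped by enough to pay for the noise. Suppose that a rank is followed by such ranks at many larger scales. Then few eigenvalues are near it, and the rest are far below. Isotropic noise is small on the first group and has only a second order effect through the second group, a principle familiar from random perturbation theory [12, 17]. The budgets can therefore decrease geometrically from the last scale to the first.

Our noise is a difference of two Wishart matrices. Wishart noise was proposed for private PCA in [7, 8]; taking a difference gives full support. The privacy proof adapts the monotonicity argument behind noisy max and the sparse vector technique [5].

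**Open problems.** We do not know whether one basis can satisfy Theorems 1.1 and 1.2 together. Our algorithms use exact real arithmetic, exact sampling and exact eigendecompositions. We do not analyze finite precision, and we make no claim about the running time in Theorem 1.1.

**Organization.** Section 2 collects standard facts. Sections 3 and 4 contain the algorithms, and section 5 the lower bounds. Section 6 proves privacy of the subroutine used in section 4.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the nuclear norm and $\preceq$ for the psd order. The *compression* of a symmetric matrix to a subspace is its quadratic form restricted to that subspace. We use Weyl's inequality $|\lambda_i(A)-\lambda_i(A')|\le\|A-A'\|$ and Cauchy interlacing.

**Definition 2.1.** *An algorithm $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(A)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal S]$ for every event $\mathcal S$ whenever $\|A-A'\|\le1$.*

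On a convex set of inputs, the ratio is then at most $e^{\epsilon t}$ whenever $\|A-A'\|\le t$ for an integer $t$. Adding Laplace noise $\mathrm{Lap}(b)$ to a function of sensitivity $\alpha$ is $(\alpha/b)$-differentially private [5].

**Lemma 2.1** ([13], composition with adaptive budgets). *Suppose that, for each fixed value of the earlier outputs, step $i$ of an algorithm is $\epsilon_i$-differentially private, where $\epsilon_i$ may depend on those outputs. If $\sum_i\epsilon_i\le\epsilon$ for every sequence of outputs, the algorithm is $\epsilon$-differentially private.*

**Lemma 2.2** ([6, 15], private eigenvalues). *For psd $A$, one can release $\tilde\lambda_1\ge\dots\ge\tilde\lambda_d\ge0$ with $(\epsilon/2)$-differential privacy so that $\max_i|\tilde\lambda_i-\lambda_i|\le40d/\epsilon$, except with probability $e^{-9d}$.*

*Proof.* Add a noise vector $z$ with density proportional to $e^{-\epsilon\|z\|_\infty/2}$. Privacy follows from Weyl's inequality. The variable $\epsilon\|z\|_\infty/2$ is Gamma with shape $d$, so it exceeds $20d$ with probability at most $2^de^{-10d}$. Sorting and clipping at zero do not increase the error. ∎

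**Fact 2.1** ([3]). *Let $X$ be an $n\times p$ standard Gaussian matrix with $n\le p$. Except with probability $2e^{-t^2/2}$, all its singular values are within $\sqrt n+t$ of $\sqrt p$.*

## 3 Rank-1 approximation

In this section we construct the rank-1 mechanism and then prove Theorem 1.1.

Fix a target error $r>0$ and a parameter $\beta>0$. For a symmetric matrix $A$ of dimension at most $d$, let
$$G=\lambda_1(A)I-A,\qquad H=(r^2I+rG)^{1/2},\qquad q_\tau(v)=v^TG(H+\tau I)^{-1}Gv.$$
The procedure SAMPLE$(A,r,\beta)$ outputs a unit vector with density proportional to
$$f_A(v)=\int_0^\infty e^{-\beta(q_\tau(v)+\tau)}\,d\tau.\tag{3.1}$$

**Lemma 3.1.** *SAMPLE$(A,r,\beta)$ is $10\beta$-differentially private.*

*Proof.* Fix $v$ and put $z=(H+\tau I)^{-1}Gv$, so that $\partial_\tau q_\tau=-\|z\|^2$. Let $\langle\cdot\rangle$ denote the average over $\tau$ with the weight in (3.1). Since
$$\int_0^\infty\beta(1-\|z\|^2)e^{-\beta(q_\tau+\tau)}\,d\tau=e^{-\beta q_0}>0,$$
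we have $\langle\|z\|^2\rangle\le1$.

Move $A$ linearly to a neighbor in unit time. Then $G$ is Lipschitz in time, and $\|\dot G\|\le2$ almost everywhere. From $H\dot H+\dot HH=r\dot G$ and $H\succeq rI$ we get $\|\dot H\|\le1$. Hence
$$|\dot q_\tau|=|2z^T\dot Gv-z^T\dot Hz|\le4\|z\|+\|z\|^2,$$
and $\langle|\dot q_\tau|\rangle\le5$. So $f_A(v)$ changes by a factor of at most $e^{5\beta}$, and the same holds for the normalizing constant. ∎

Let $g_l=\lambda_1(A)-\lambda_l(A)$ be the eigenvalues of $G$. The budget needed for error $O(r)$ is controlled by
$$S_r(A)=\sum_l\min\left\{\frac{g_l}{r^2},\ \frac1{\sqrt{rg_l}}\right\}.$$
Each term is at most $1/r$ and is an $r^{-2}$-Lipschitz function of $g_l$. Thus $S_r\le d/r$, and $S_r$ has sensitivity at most $2d/r^2$.

**Lemma 3.2.** *Let $\beta\ge1/r$. The output of SAMPLE satisfies $\mathbf E[v^TGv]\le10d^2r$. If also $\beta\ge8S_r(A)$, then $\mathbf E[v^TGv]\le3r$.*

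*Proof.* Regard the integrand of (3.1) as a joint density of $(v,\tau)$. Write $x_l$ for the coordinates of $v$ in the eigenbasis, and let $h_l=\sqrt{r^2+rg_l}$. Given $\tau$, the density of $v$ is
$$N(\tau)^{-1}\exp\Big(-\sum_lc_lx_l^2\Big),\qquad c_l=\frac{\beta g_l^2}{h_l+\tau},\qquad c_1=0.$$

We first show that
$$c_l\,\mathbf E[x_l^2\mid\tau]\le2.\tag{3.2}$$
For $l>1$, condition on all coordinates other than $x_1,x_l$. Then $c_lx_l^2=\kappa\sin^2\theta$ for some $\kappa\ge0$, where $\theta\in[0,\pi/2]$ has density $e^{-\kappa\sin^2\theta}/D(\kappa)$. On this interval $\sin^2(\theta/2)\le\frac12\sin^2\theta$. Restricting the integral that defines $D(\kappa)$ to $[0,\pi/4]$ therefore gives $D(\kappa)\ge D(\kappa/2)/2$. By Jensen's inequality,
$$\exp\big(\tfrac12\mathbf E[\kappa\sin^2\theta]\big)\le D(\kappa/2)/D(\kappa)\le2,$$
which proves (3.2).

The density of $\tau$ is proportional to $N(\tau)e^{-\beta\tau}$. Integration by parts gives
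$$\beta\,\mathbf E\tau=1+\mathbf E[\tau(\log N)'(\tau)],\qquad\text{where}\quad(\log N)'(\tau)=\sum_l\frac{c_l\,\mathbf E[x_l^2\mid\tau]}{h_l+\tau}.$$
By (3.2) we always have $\tau(\log N)'\le2d$, so $\mathbf E\tau\le(2d+1)r$.

For a sharper bound, note that $g_l\le r$ implies $c_l/(h_l+\tau)\le\beta/2$. As $\sum_l x_l^2=1$, these indices together contribute at most $\beta/2$ to $(\log N)'$. The other indices contribute at most $2S_r$, by (3.2). So if $\beta\ge8S_r$, then $(\log N)'\le3\beta/4$ and $\mathbf E\tau\le4/\beta\le4r$.

Finally, by (3.2) again,
$$\mathbf E[v^TGv]\le r+\sum_{g_l>r}\frac{2(h_l+\mathbf E\tau)}{\beta g_l}\le r+\frac{2S_r}{\beta}\big(\sqrt2\,r+\mathbf E\tau\big).$$
Substituting the two bounds on $\mathbf E\tau$, with $S_r/\beta\le d$ and $S_r/\beta\le1/8$ respectively, finishes the proof. ∎

The worst-case bound $S_r\le d/r$ would give a harmonic sum for the targets $r=u,2u,3u,\dots$. The next lemma shows that the actual sum is smaller.

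**Lemma 3.3.** *Let $A_1=A$, and let each $A_{k+1}$ be a compression of $A_k$ to a hyperplane. For every $u>0$,*
$$\sum_{k=1}^dS_{ku}(A_k)\le4d/u.$$

*Proof.* Fix $l$. For $k\le d-l+1$, let $g^{(k)}$ be the gap between the largest and the $l$-th *smallest* eigenvalue of $A_k$. By interlacing, $g^{(k)}$ is nonincreasing. So the indices with $g^{(k)}>ku$ form an initial segment $1,\dots,K$, possibly empty.

For $k\le K$ we have $g^{(k)}>Ku$, and these terms add up to at most $\sum_{k\le K}1/(u\sqrt{kK})\le2/u$. For $k>K$ we have $g^{(k)}\le(K+1)u$, and these terms add up to at most $\sum_{k>K}(K+1)/(k^2u)\le2/u$. Now sum over $l$. ∎

**Algorithm 1** Private basis

1. Set $u=2030d/\epsilon$, $t=3\ln d$, $r_k=ku$ and $b_k=\sqrt d/r_k$.
2. For $k=1,\dots,d$:
   - Let $A_k$ be the compression of $A$ to $\{v_1,\dots,v_{k-1}\}^\perp$.
   - Release $\hat S_k=S_{r_k}(A_k)+\mathrm{Lap}(b_k)$.
   - Let $\gamma_k$ be $8(\hat S_k+tb_k)$, clipped to the interval $[0,\ 200d/u-\sum_{i<k}\gamma_i]$.
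   - Release $v_k=\text{SAMPLE}(A_k,r_k,\gamma_k+1/u)$.

*Proof of Theorem 1.1.* We have
$$(t+1)\sum_kb_k\le(1+3\ln d)(1+\ln d)\sqrt d/u\le10d/u.$$
Releasing $\hat S_k$ costs $2d/(r_k^2b_k)=2b_k$ in privacy. By Lemmas 2.1 and 3.1, the total cost is at most $20d/u+10\cdot201d/u=\epsilon$.

Except with probability $de^{-t}=d^{-2}$, the $i$-th Laplace variable is at most $tb_i$ in absolute value for every $i\le k$. In that case, by Lemma 3.3, the unclipped values up to step $k$ are nonnegative and sum to at most $32d/u+160d/u$. So no clipping occurs, and $\gamma_k\ge8S_{r_k}(A_k)$. Lemma 3.2 now gives
$$\mathbf E[\lambda_1(A_k)-v_k^TAv_k]\le3r_k+d^{-2}\cdot10d^2r_k=13ku.$$
By interlacing, $\lambda_1(A_k)\ge\lambda_k$. ∎

## 4 Rank-$k$ approximation

Good Rayleigh quotients do not by themselves give (1.1), so we use a different subroutine here. We analyze it for an arbitrary schedule of noise levels, and then choose the schedule from the spectrum.

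### 4.1 Peeling

Let $W\subseteq\mathbb R^d$ be a subspace of dimension $w$. Let $\mathcal L(W,s)$ be the law of $s(XX^T-X'X'^T)$, where $X$ and $X'$ are independent and each has $w+1$ independent standard Gaussian columns in $W$. A *schedule* consists of ranks $0=m_0<m_1<\dots<m_J\le d$ and scales $s_1,\dots,s_J>0$.

**Algorithm 2** PEEL

1. Set $W_0=\mathbb R^d$ and $M_0=A$.
2. For $j=1,\dots,J$:
   - Draw $Z_j\sim\mathcal L(W_{j-1},s_j)$ and set $Y_j=M_{j-1}+Z_j$, an operator on $W_{j-1}$.
   - Let $(\mu_i,v_i)$, for $m_{j-1}<i\le m_j$, be the top $m_j-m_{j-1}$ eigenpairs of $Y_j$, in decreasing order and with random signs.
   - Set $W_j=\{v_1,\dots,v_{m_j}\}^\perp$, and let $M_j$ be the restriction of $Y_j$ to $W_j$.
3. Output only the vectors $v_1,\dots,v_{m_J}$.

**Lemma 4.1.** *PEEL is $\epsilon'$-differentially private for $\epsilon'=\sum_j2(m_j-m_{j-1})/s_j$.*

The proof is in section 6. For utility, put $E_j=Z_1+\dots+Z_j$ and $\eta_j=\|Z_1\|+\dots+\|Z_j\|$. Induction on $j$ gives
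$$A+E_j=\sum_{i\le m_{j-1}}\mu_iv_iv_i^T+Y_j,\tag{4.1}$$
so $v_1,\dots,v_{m_j}$ are eigenvectors of $A+E_j$. Induction and Weyl's inequality give
$$|\lambda_i(Y_j)-\lambda_{m_{j-1}+i}|\le\eta_j,\qquad\text{and hence}\quad|\mu_i-\lambda_i|\le\eta_j\ \text{ for }i\le m_j.\tag{4.2}$$

**Lemma 4.2.** *Let $Z\sim\mathcal L(W,s)$, and let $P$ be a fixed orthogonal projection in $\mathbb R^d$ of rank at most $N$, where $N\le d$ is real. Then $\|PZP\|\le80s\sqrt{dN}$, except with probability $4e^{-8N}$.*

*Proof.* Project the range of $P$ onto $W$ to get a subspace $U$ of dimension at most $N$. Since $Z$ vanishes on $W^\perp$, it suffices to bound its compression to $U$. Apply Fact 2.1 with $t=4\sqrt N$. The compressions of $XX^T$ and $X'X'^T$ are then each within $10\sqrt{(w+1)N}+25N\le40\sqrt{dN}$ of $(w+1)I$. ∎

A schedule fixed in advance already gives one direction of Theorem 1.4.

**Corollary 4.1.** *If $\sum_kd/e_k\le\epsilon/1280$, the residual profile $(e_k)$ is attainable.*

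*Proof.* Form one stage for each nonempty class $\{k:2^a\le e_k<2^{a+1}\}$, $a\in\mathbb Z$, and give it scale $2^a/(320d)$. By Lemma 4.1 the privacy cost is at most $1280\sum_kd/e_k$. By Lemma 4.2, except with probability $4de^{-8d}$, the noise of every class $a$ has norm at most $2^a/4$. Then $\eta_j\le e_k/2$ for each $k$ in stage $j$. By (4.1) and (4.2), $\|Av_k-\lambda_kv_k\|\le2\eta_j\le e_k$. ∎

### 4.2 A perturbation lemma

The next lemma shows that the approximation error can be much smaller than the norm of the noise. It needs no gap between consecutive eigenvalues.

**Lemma 4.3.** *Let $A$ be psd, let $P$ project onto its top $n$ eigenvectors, and let $Q=I-P$. Let $E$ be symmetric with $\|E\|\le\rho$ and $\|PEP\|\le\sigma$. Let $\Gamma\ge6\rho>0$ and $r=\sigma+6\rho^2/\Gamma$.*

1. *We have $\pm E\preceq rI+(\Gamma/3)Q$.*
2. *Let $\tau\ge\lambda_{n+1}+2\Gamma$. Let $(\mu_i,v_i)$, $i\le l$, be orthonormal eigenpairs of $A+E$, and suppose that all its remaining eigenvalues are at most $\tau$. If $w_i\ge\mu_i-\rho$ for all $i\le l$, then*
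$$A-\sum_{i\le l}w_iv_iv_i^T\preceq(\tau+2r)I.$$

*Proof.* For part 1,
$$|x^TEx|\le\sigma\|Px\|^2+2\rho\|Px\|\|Qx\|+\rho\|Qx\|^2\le r\|Px\|^2+(\Gamma/6+\rho)\|Qx\|^2.$$

For part 2, let $B=\sum_{i\le l}w_iv_iv_i^T$ and $M=\tau I-(A+E-B)$. Each $v_i$ is an eigenvector of $M$ with eigenvalue at least $\tau-\rho\ge\Gamma$, where we used $\lambda_{n+1}\ge0$. On the orthogonal complement of these vectors, $M$ is psd by assumption. Hence $M\succeq0$.

Write any $x$ as $y+z$, where $y$ and $z$ lie in the spectral subspaces of $M$ for $[0,\Gamma)$ and $[\Gamma,\infty)$. Then $y$ is orthogonal to every $v_i$, so $(\tau I-A)y=My+Ey$. The matrix $\tau I-A$ commutes with $Q$ and is at least $\Gamma$ on its range. Therefore
$$\Gamma\|Qy\|\le\|My\|+\rho\|y\|\le\sqrt{\Gamma\,y^TMy}+\rho\|x\|.$$
Also $\|Qz\|\le\|z\|\le\sqrt{z^TMz/\Gamma}$. By the triangle and Cauchy–Schwarz inequalities,
$$\|Qx\|^2\le3\left(\frac{x^TMx}\Gamma+\frac{\rho^2}{\Gamma^2}\|x\|^2\right).$$
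That is, $(\Gamma/3)Q\preceq M+(\rho^2/\Gamma)I$. Together with part 1 this gives
$$A-B=\tau I-M-E\preceq(\tau+r+\rho^2/\Gamma)I\preceq(\tau+2r)I.\qquad∎$$

### 4.3 Choosing the schedule

Set $u=640d/\epsilon$. Given private eigenvalues, with $\tilde\lambda_{d+1}=0$, define
$$\phi(k)=\tilde\lambda_{k+1}+13uk,\qquad k=0,\dots,d.$$
Call $k\ge1$ a *record* if $\phi(k)<\phi(i)$ for all $i<k$. These are the ranks that the algorithm serves directly.

**Algorithm 3** Approximation at all ranks

1. Release $\tilde\lambda_1,\dots,\tilde\lambda_d$ as in Lemma 2.2. If there is no record, set $K=0$ and output $B=0$.
2. Select the largest record $K$. After selecting $m$, select the largest record that is at most $m/16$, as long as one exists. Let $m_1<\dots<m_J=K$ be the selected records.
3. Run PEEL with these ranks and with $s_j=8\cdot2^{J-j}m_j/\epsilon$.
4. Output $B=\sum_{i\le K}\tilde\lambda_iv_iv_i^T$.

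The truncations of $B$ are $B_k=\sum_{i\le\min(k,K)}\tilde\lambda_iv_iv_i^T$, and $0=B_0\preceq B_1\preceq\dots\preceq B_d=B_K$.

*Proof of Theorem 1.2.* By Lemma 4.1, line 3 costs at most $\sum_j2^{j-J}\epsilon/4\le\epsilon/2$ for every outcome of line 1. So the algorithm is $\epsilon$-differentially private. The bound on the number of operations follows from $16^{J-1}\le d$. We turn to utility.

**The good event.** For a stage $j<J$, write $a=J-j$ and let $n_j=m_{j+\lceil a/2\rceil}$ be the selected rank halfway to the last stage. Consecutive selected ranks differ by a factor of at least 16, so
$$\max\{16,4^a\}\,m_j\le n_j\le4^{1-a}d.\tag{4.3}$$
Let $P_j$ project onto the top $n_j$ eigenvectors of $A$. Once $\tilde\lambda$ is fixed, so are these projections.

Apply Lemma 4.2 to each $Z_i$, conditionally on the past. We apply it with $P=I$ and $N=d$, and also, for each $j$ with $i\le j<J$, with $P=P_j$ and $N=4^{1-a}d$. Since $16^a\le d$, every such $N$ is at least $\sqrt d$. There are at most $J^2\le d$ applications. Including Lemma 2.2, the total failure probability is at most $4de^{-8\sqrt d}+e^{-9d}\le e^{-\sqrt d}$.

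Assume from now on that nothing fails. Then $|\tilde\lambda_i-\lambda_i|\le u/16$ for all $i$. We have $s_{i-1}\le s_i/8$ and $80s_jd=2^{J-j}m_ju$. Summing geometric series, we get
$$\eta_j+u/16\le\rho_j:=2^{J-j+1}m_ju\qquad(j\le J),\tag{4.4}$$
$$\|P_jE_iP_j\|\le3m_ju\qquad(i\le j<J).\tag{4.5}$$
By (4.2) and (4.4), $|\mu_i-\tilde\lambda_i|\le\rho_j$ for all $i\le m_j$.

**Records.** We claim that every record $k$ satisfies
$$A-B_k\preceq(\lambda_{k+1}+336ku)I.\tag{4.6}$$
Let $j$ be the stage with $m_{j-1}<k\le m_j$. The selection rule gives $m_j<16k$.

*Case 1: $j=J$.* By (4.1) and (4.2), the eigenvalues of $A+E_J-B_k$ are within $\rho_J$ of $0,\dots,0,\lambda_{k+1},\dots,\lambda_d$. Since $\|E_J\|\le\rho_J=2Ku$,
$$-4Ku\,I\preceq A-B_k\preceq(\lambda_{k+1}+4Ku)I.\tag{4.7}$$
This implies (4.6).

*Case 2: $j<J$.* We use Lemma 4.3 with
$$n=n_j,\qquad\rho=\rho_j,\qquad\sigma=3m_ju,\qquad\Gamma=6nu.$$
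By (4.3) we have $\rho\le4^am_ju\le nu$, so $\Gamma\ge6\rho$. Also by (4.3),
$$r=\sigma+\frac{6\rho^2}\Gamma=3m_ju+\frac{4\cdot4^am_j^2u}{n}\le7m_ju.$$
By (4.4) and (4.5), the lemma applies to $E_i$ for every $i\le j$.

Since $n$ is a record and $k\le n/16$, we have $\phi(n)<\phi(k)$. Therefore
$$\lambda_{k+1}-\lambda_{n+1}\ge13u(n-k)-u/8\ge12nu=2\Gamma.$$
Put $\tau=\lambda_{k+1}+r$. Adding $(\Gamma/3)Q$ to $A$ does not change its $(k+1)$-st eigenvalue. So, by part 1 of the lemma, $A+E_j$ has at most $k$ eigenvalues above $\tau$.

We now find $l\le k$ and $i\le j$ such that $v_1,\dots,v_l$ are eigenvectors of $A+E_i$ and all its remaining eigenvalues are at most $\tau$. If $\mu_1,\dots,\mu_k$ all exceed $\tau$, take $l=k$ and $i=j$. Otherwise choose $l<k$ with $\mu_{l+1}\le\tau$, and let $i$ be the stage that produced $v_{l+1}$. By (4.1), $\mu_{l+1}$ is the largest eigenvalue of $A+E_i$ on $\{v_1,\dots,v_l\}^\perp$, as needed.

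Part 2 of the lemma, with weights $\tilde\lambda_1,\dots,\tilde\lambda_l$, now gives
$$A-B_k\preceq A-B_l\preceq(\lambda_{k+1}+3r)I.$$
Since $3r\le21m_ju\le336ku$, this proves (4.6).

**All ranks.** Let $1\le k\le d$, and let $k'$ be the first minimizer of $\phi$ on $\{0,\dots,k\}$. It is a record or zero, and (4.6) is trivial for zero. From $\phi(k')\le\phi(k)$ we get $\lambda_{k'+1}\le\lambda_{k+1}+13u(k-k')+u/8$. Hence
$$A-B_k\preceq A-B_{k'}\preceq(\lambda_{k+1}+337ku)I.$$
In the other direction, (4.7) gives $A-B_k\succeq A-B_K\succeq-4Ku\,I$, which also holds when $K=0$. Since $K$ minimizes $\phi$ on $\{0,\dots,d\}$,
$$4Ku\le\phi(K)\le\phi(k)\le\lambda_{k+1}+14ku.$$
Thus $\|A-B_k\|\le\lambda_{k+1}+337ku$ for all $k$. ∎

## 5 Lower bounds

The packing arguments of [6, 9] compare disjoint sets of good outputs. To obtain a sum over the ranks, we instead expand the set of inputs for which a given output is good, at a different rate in each column.

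### 5.1 Releasing the columns of a matrix

Let $\mathcal B_R$ be the spectral norm ball of radius $R$ in $\mathbb R^{n\times m}$, where $m\le n$. We write $x_k$ for the $k$-th column of $X$.

**Lemma 5.1.** *Let $\epsilon\le2$ and $e_1,\dots,e_m>0$. Suppose that for every $R$ there is an $\epsilon$-differentially private algorithm on $\mathcal B_R$ whose output $Y$, on each input $X$, satisfies $\|x_k-y_k\|\le e_k$ for all $k$ with probability at least $1/2$. Then*
$$\sum_{k=1}^m\frac{n-k+1}{e_k}\le42\epsilon.$$

*Proof.* Round the output to a countable grid, so that the error bounds become $2e_k$. Let $p_X(Y)$ be the probability of output $Y$ on input $X$. Put $t=\lceil1/\epsilon\rceil$, so that $\epsilon t\le2$.

For a matrix $D$ with independent columns $D_1,\dots,D_m$, let $\Pi_k$ project onto $\{D_1,\dots,D_{k-1}\}^\perp$. Define $\Phi(D)$ by its columns,
$$\Phi(D)_k=D_k+\frac t{2e_k}\Pi_kD_k.$$
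This map is smooth. It is injective, because the columns of $D$ can be recovered in order. Its derivative is block triangular, with determinant
$$\Delta=\prod_k\Big(1+\frac t{2e_k}\Big)^{n-k+1}.$$
The columns of $\Phi(D)-D$ are mutually orthogonal. So if $\|D_k\|\le2e_k$ for all $k$, then $\|\Phi(D)-D\|\le t$.

Let $\mathcal G_Y$ be the set of $X\in\mathcal B_{R-t}$ with $\|x_k-y_k\|\le2e_k$ for all $k$. Outside a null set, the map $X\mapsto Y+\Phi(X-Y)$ injects $\mathcal G_Y$ into $\mathcal B_R$ and moves each point by at most $t$. By privacy and a change of variables,
$$\int_{\mathcal B_R}p_X(Y)\,dX\ge e^{-2}\Delta\int_{\mathcal G_Y}p_X(Y)\,dX.$$
Summing over $Y$ gives $\mathrm{vol}(\mathcal B_R)\ge\frac12e^{-2}\Delta\,\mathrm{vol}(\mathcal B_{R-t})$. Letting $R\to\infty$, we get $\ln\Delta\le3$. In particular each $\ln(1+t/(2e_k))$ is at most 3, and in that range $\ln(1+x)\ge x/7$. The claim follows from $t\ge1/\epsilon$. ∎

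We apply the lemma with $m\le\lceil d/3\rceil$ and $n=d-m$. For $d\ge2$ this ensures $n-m+1\ge d/4$.

### 5.2 Residuals

*Proof of Theorem 1.4.* Sufficiency is Corollary 4.1. For necessity, let $m=\lceil d/3\rceil$ and $T_k=(m+1-k)T$, where $T$ is large. For $X\in\mathcal B_R$ define the psd matrix
$$A(X)=RI+\begin{pmatrix}\mathrm{diag}(T_1,\dots,T_m)&X^T\\X&0\end{pmatrix}.$$
The map $X\mapsto A(X)$ preserves distances, and $|\lambda_k-R-T_k|\le R$ for $k\le m$.

Suppose that $k\le m$ and $\|A(X)v_k-\lambda_kv_k\|\le e_k$. Write $v_k=(a,b)\in\mathbb R^m\times\mathbb R^n$, with the sign chosen so that $a_k\ge0$. The matrix $\mathrm{diag}(T_1,\dots,T_m,0,\dots,0)-T_kI$ maps $v_k$ to a vector of norm at most $e_k+2R$. Hence $v_k$ is within $O((e_k+R)/T)$ of the $k$-th coordinate vector.

The last $n$ coordinates of the residual give $\|Xa-(\lambda_k-R)b\|\le e_k$. So, for $T$ large enough,
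$$\|x_k-T_kb\|\le e_k+O\big(R(e_k+R)/T\big)\le2e_k.$$
Thus the vectors $y_k=T_kb$ estimate the columns of $X$ privately, and Lemma 5.1 yields $\sum_{k\le m}d/e_k=O(\epsilon)$. Since the profile is nondecreasing, the sum over all $k\le d$ is at most three times as large. ∎

### 5.3 A single rank

*Proof of Theorem 1.3.* Part 1 is essentially the lower bound of [9]; we derive the form that we stated. Let $m=\min\{k,\lceil d/3\rceil\}\ge k/3$, and for $X\in\mathcal B_R$ let
$$A(X)=\begin{pmatrix}2RI&X^T\\X&XX^T/(2R)\end{pmatrix}.$$
This matrix is psd of rank $m$, so $\lambda_{k+1}=0$. The map $X\mapsto A(X)$ is 2-Lipschitz. The lower left block of the output is therefore $2\epsilon$-differentially private, and with probability at least $1/2$ it estimates every column of $X$ within $e$. Lemma 5.1 gives $md/(4e)\le84\epsilon$.

Part 2 is a standard packing argument. For $k\le d/2$ and $0<\delta<c$, there are at least $(c/\delta)^{k(d-k)}$ projections of rank $k$ at pairwise Frobenius distance at least $\delta\sqrt k$ [16]. Take $\delta=ce^{-4}$ and $\gamma=\lceil k(d-k)/\epsilon\rceil$. Consider the inputs $\gamma P$ for $P$ in this family. They are pairwise within $\gamma$ in spectral norm.

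If $\hat P$ projects onto the span of the output, the loss on input $\gamma P$ is $\gamma\|P-\hat P\|_F^2/2$. Suppose that its expectation is always less than $\gamma\delta^2k/16$. Then $\|P-\hat P\|_F<\delta\sqrt k/2$ with probability at least $1/2$, and these events are disjoint for different $P$. Privacy gives $\frac12e^{4k(d-k)}e^{-\epsilon\gamma}\le1$. This is false, since $\epsilon\gamma\le2k(d-k)$. ∎

## 6 Privacy of the peeling procedure

It remains to prove Lemma 4.1. The noise will only have to absorb the change of the input in the rows and columns that are released. The rest of the change is passed to the next stage.

**Lemma 6.1.** *The density $p$ of $\mathcal L(W,s)$ satisfies $p(Z+F)\ge e^{-\|F\|_1/(2s)}p(Z)$ for all symmetric operators $Z,F$ on $W$.*

*Proof.* In dimension $w$, a Wishart matrix with $w+1$ degrees of freedom has density proportional to $e^{-\mathrm{tr}(U)/2}$ on the positive definite cone. Hence
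$$p(Z)\propto\int_{U\succ0,\ U+Z\succ0}e^{-(2\,\mathrm{tr}\,U+\mathrm{tr}\,Z)/(2s)}\,dU.$$
Split $F=F_+-F_-$ into its positive and negative parts. The translation $U\mapsto U+F_-$ maps the domain of integration for $Z$ into the domain for $Z+F$. It increases the numerator of the exponent by $2\,\mathrm{tr}\,F_-+\mathrm{tr}\,F=\|F\|_1$. ∎

**One stage.** Let $Y$ be a symmetric operator on $W$ with simple spectrum. Describe it by its top $b$ eigenvalues $\mu=(\mu_1,\dots,\mu_b)$, their eigenlines $V=(\pm v_1,\dots,\pm v_b)$, and its restriction $H$ to the orthogonal complement of these lines in $W$. By Weyl's integration formula for real symmetric matrices, applied to $Y$ and to $H$, Lebesgue measure becomes a constant multiple of $\omega(\mu,H)\,d\mu\,dH\,dV$. Here $dV$ is the invariant measure, $dH$ is Lebesgue measure, and
$$\omega(\mu,H)=\mathbf 1[\mu_1>\dots>\mu_b,\ H\prec\mu_bI]\ \prod_{i<i'}(\mu_i-\mu_{i'})\prod_i\det(\mu_iI-H).$$
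The property that we need is that $\omega$ does not decrease when $H$ decreases in the psd order.

If $Y=M+Z$ with $Z\sim\mathcal L(W,s)$, then $(V,H)$ has density
$$f_M(V,H)\propto\int p\Big(\sum_i\mu_iv_iv_i^T+H-M\Big)\,\omega(\mu,H)\,d\mu,$$
with a constant of proportionality that does not depend on $M$.

**Lemma 6.2.** *Let $-2I\preceq F\preceq0$ on $W$. Let $F_V=\Pi F\Pi$, where $\Pi$ projects onto the orthogonal complement of $V$ in $W$. Then*
$$f_{M+F}(V,H+F_V)\ge e^{-2b/s}f_M(V,H).$$

*Proof.* Since $F_V\preceq0$, we have $\omega(\mu,H+F_V)\ge\omega(\mu,H)$. The two arguments of $p$ differ by
$$F-F_V=(I-\Pi)F+\Pi F(I-\Pi).$$
Each summand has rank at most $b$ and norm at most 2, so $\|F-F_V\|_1\le4b$. Now apply Lemma 6.1. ∎

*Proof of Lemma 4.1.* Let $\pi_j(M,\mathcal S)$ be the probability that stages $j,\dots,J$, started from an operator $M$ on a subspace $W$, output a sequence of lines in $\mathcal S$. Put $\epsilon_j=\sum_{i\ge j}2(m_i-m_{i-1})/s_i$. We show by downward induction on $j$ that
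$$\pi_j(M+F,\mathcal S)\ge e^{-\epsilon_j}\pi_j(M,\mathcal S)\qquad\text{whenever }-2I\preceq F\preceq0.\tag{6.1}$$

For $j=J+1$ there is nothing to prove. For $j\le J$, let $\mathcal S_V$ be the set of continuations of $V$ that lie in $\mathcal S$. Translating $H$ by $F_V$ for each fixed $V$, we have
$$\pi_j(M+F,\mathcal S)=\iint f_{M+F}(V,H+F_V)\,\pi_{j+1}(H+F_V,\mathcal S_V)\,dH\,dV.$$
Lemma 6.2 bounds the first factor. Since $-2I\preceq F_V\preceq0$, the inductive hypothesis bounds the second. This proves (6.1).

Finally, let $\|A'-A\|\le1$. Subtracting $I$ from the input changes none of the eigenvectors computed by PEEL. So the output on $A'$ has the same law as the output on $A+F$, where $F=A'-A-I$ satisfies $-2I\preceq F\preceq0$. The lemma follows from (6.1) with $j=1$. ∎
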